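\documentclass[10pt,a4paper,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of Super-Exponential Decay\\ for the Late Arrivals Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the $EDA/D/1$ queue one customer is scheduled per unit of time. Each shows
up with probability $\rho\in(0,1)$, after an independent exponential delay of
rate $\beta>0$. Lancia, Guadagni, Ndreca and Scoppola proved that the
equilibrium probability of $n$ queueing and $l$ late customers is
$O\big(\rho^{n+l}q^{\binom{n+l}{2}}\big)$, where $q=e^{-\beta}$. We obtain their
theorem from one union bound over the last instant at which the queue was empty.
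No balance equation or generating function is needed, and ergodicity comes out
of the same bound. The estimate has an explicit constant and holds on the whole
quarter plane. We also show that it is asymptotically exact for the mass of the
diagonal $n+l=a$ as $a\to\infty$, with $\rho$ and $q$ fixed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Customers $0,1,2,\dots$ hold appointments with a single server, customer $i$
being due at time $i$. With probability $1-\rho$ the customer balks, that is,
never comes. Otherwise the customer joins the queue at time
\begin{equation}
\label{eq:arrivals}
t_i=i+\xi_i\,,
\end{equation}
where $\xi_i$ is exponential with rate $\beta$. All delays and balking decisions
are independent. At each integer time the server takes one customer from the
queue, if there is one. This is the $EDA/D/1$ queue of Lancia, Guadagni, Ndreca
and Scoppola~\cite{lgns}; the acronym stands for exponentially delayed arrivals.
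We put $q=e^{-\beta}$ and assume throughout\footnote{In the limiting cases
$\rho=0$ and $q=0$ the stationary distribution lives on two states at most, so
there is no tail to estimate.} that $0<\rho<1$ and $0<q<1$.

Arrivals of the form~\eqref{eq:arrivals} describe traffic that follows a
timetable imperfectly, such as aircraft approaching an airport. Their study goes
back to Winsten~\cite{win}, and Kendall~\cite{kendall} drew attention to the
difficulty of this problem of \emph{late arrivals}. Guadagni, Ndreca and
Scoppola~\cite{gns} analysed the queue for bounded delays. Araman, Chen, Glynn
and Xia~\cite{acgx} treated Pareto-like delays in a model without balking.

For exponential delays, let $P_{n,l}$ be the stationary probability that $n$
customers are in the queue and $l$ are late. The main result
of~\cite{lgns}, Theorem~9 there,\footnote{Numbers of statements and formulas
in~\cite{lgns} refer to the arXiv version.} is
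\begin{equation}
\label{eq:goal}
P_{n,l}=O\Big(\rho^{n+l}q^{\binom{n+l}{2}}\Big)
\qquad\text{as } n+l\to\infty\,.
\end{equation}
The only proof we know of is the original one. It establishes ergodicity by
Foster's criterion and turns the balance equations into a functional equation
for the bivariate generating function $P(z,y)$. On the line $z=1$ the equation
is solved by an infinite product. Two results on integer partitions convert the
product into an alternating series for the marginal of $l$, which is then
estimated through a $q$-binomial identity. Finally, the functional equation on
the line $y=z$ carries the estimate from $l$ over to $n+l$.

Our proof follows the sample path up to a finite time and never writes an
equation for the equilibrium. As long as the server is busy, the total $n+l$
cannot grow, and each balk lowers it by one. A large total is therefore
inherited from the last instant at which the queue was empty. At that instant it
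consisted only of customers yet to arrive, and at any fixed time the number of
these is a sum of independent indicators. Summing over the possible instants
gives~\eqref{eq:goal}.

The ingredients have precedents. Looking back to the last empty instant is a
classical device, see Loynes~\cite{loynes}. A quantity conserved during busy
periods appears for $\rho=1$ in~\cite[Section~4]{gns}, and the increments of
$n+l$ are listed in the proof of~\cite[Lemma~2]{lgns}. The number of late
customers is treated as a sum of independent indicators
in~\cite[Sections~2--3]{acgx}, and the same picture is offered
in~\cite[Remark~6]{lgns} to explain the decay in $l$. The resulting expression
is a perturbed random walk, a kind of process whose maximum was studied by
Araman and Glynn~\cite{ag}. Our contribution is to observe that these ideas
bound the joint tail directly by a single binomial moment, and that the bound
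loses nothing asymptotically.

Section~\ref{sec:chain} sets up the chain and computes that moment.
Section~\ref{sec:decay} contains the union bound and completes the proof
of~\eqref{eq:goal}, including the existence of $P_{n,l}$. The only outside
result used is the basic limit theorem for countable Markov chains.
Section~\ref{sec:exact}, which is not needed for~\eqref{eq:goal}, finds the
exact asymptotics of the distribution of $n+l$.

\section{The embedded chain and the late customers}
\label{sec:chain}

Let $\eta_i=0$ if customer $i$ balks and $\eta_i=1$ otherwise. For integer
$t\ge0$, let $n_t$ be the queue length just before the service at time $t$, with
$n_0=0$, and set
\[
l_t=\big|\{0\le i<t:\ \eta_i=1,\ t_i>t\}\big|\,,\qquad k_t=l_t+\eta_t\,.
\]
Thus $l_t$ counts the late customers, and $k_t$ counts those who can arrive
during $(t,t+1]$. If $m_t$ of them do arrive, then
\begin{equation}
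\label{eq:rec}
n_{t+1}=(n_t-1)^++m_t\,,\qquad l_{t+1}=k_t-m_t\,,
\end{equation}
where $x^+=\max(x,0)$. The delays are memoryless, so given $\eta_t$ and the
history of $(n_s,l_s)$ up to time $t$, the variable $m_t$ is binomial with
parameters $k_t$ and $1-q$. Hence $(n_t,l_t)$ is a Markov chain started at
$(0,0)$, and its transition probabilities are those
of~\cite[(2.5)--(2.6)]{lgns}.

Let $\alpha_t=n_t+l_t$. When we add the two equations in~\eqref{eq:rec}, the
term $m_t$ cancels:
\begin{equation}
\label{eq:alpha}
\alpha_{t+1}=(n_t-1)^++k_t=
\begin{cases}
k_t & \text{if } n_t=0\,,\\
\alpha_t-(1-\eta_t) & \text{if } n_t\ge1\,.
\end{cases}
\end{equation}

Customer $t-j$ contributes to $k_t$ when $\eta_{t-j}=1$ and $\xi_{t-j}>j$, which
has probability $\rho q^j$. Let $X_0,X_1,\dots$ be independent indicators with
$\Prob(X_j=1)=\rho q^j$. Then
\begin{equation}
\label{eq:K}
k_t\overset{d}{=}X_0+\dots+X_t\le K\,,\qquad\text{where } K=\sum_{j\ge0}X_j\,.
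\end{equation}
The variable $K$ has finite mean, so it is almost surely finite. Its binomial
moments are given by a sum that goes back to Euler, see~\cite[Chapter~2]{andrews};
we include the computation. Write $(q;q)_a=\prod_{i=1}^a(1-q^i)$. As
$a\to\infty$ this decreases to $(q;q)_\infty>0$.

\begin{lmm}
\label{lmm:moment}
For every integer $a\ge0$,
\[
c_a:=\E\binom{K}{a}=\frac{\rho^a q^{\binom a2}}{(q;q)_a}\,.
\]
\end{lmm}

\begin{proof}
Since $\binom Ka$ counts the $a$-element subsets of $\{j:X_j=1\}$,
\[
c_a=\rho^a\sum_{0\le j_1<\dots<j_a}q^{j_1+\dots+j_a}\,.
\]
Write $j_i=(i-1)+g_1+\dots+g_i$, where the gaps $g_1,\dots,g_a$ are arbitrary
non-negative integers. The exponent becomes
$\binom a2+ag_1+(a-1)g_2+\dots+g_a$. Summing the $a$ geometric series gives the
claim.
\end{proof}

\section{The joint distribution: decay and ergodicity}
\label{sec:decay}

The following estimate is uniform in time and is the core of the paper.

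\begin{lmm}
\label{lmm:main}
For the chain started at $(0,0)$ and all integers $t,a\ge1$,
\[
\Prob(\alpha_t\ge a)\le\frac{c_a}{1-\rho}\,.
\]
\end{lmm}

\begin{proof}
For $0\le s<t$, let $d_s$ be the number of balks among the customers $i$ with
$s<i<t$. If $s$ is the last time before $t$ with $n_s=0$, which exists because
$n_0=0$, then~\eqref{eq:alpha} gives $\alpha_t=k_s-d_s$. Hence
\[
\Prob(\alpha_t\ge a)\le\sum_{s=0}^{t-1}\Prob(d_s\le k_s-a)\,.
\]
For each fixed $s$ the variables $k_s$ and $d_s$ involve different customers, so
they are independent. Take a fresh sequence of balking decisions, independent of
$K$, and let $D_m$ be the number of balks among the first $m$. Then $d_s$ has
the law of $D_{t-1-s}$, and~\eqref{eq:K} gives
$\Prob(d_s\le k_s-a)\le\Prob(D_{t-1-s}\le K-a)$.

For an integer $r\ge0$, the number of $m\ge0$ with $D_m\le r$ is the waiting
time for the $(r+1)$th balk, whose mean is $(r+1)/(1-\rho)$. Conditioning on
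$K$, we get
\[
\Prob(\alpha_t\ge a)\le\sum_{m\ge0}\Prob(D_m\le K-a)
=\frac{\E(K-a+1)^+}{1-\rho}\le\frac{1}{1-\rho}\,\E\binom Ka\,.
\]
The last step holds because $(K-a+1)^+$ counts those $a$-element subsets of
$\{1,\dots,K\}$ that are intervals.
\end{proof}

It remains to let $t\to\infty$. We recall the limit theorem for an irreducible
aperiodic chain on a countable set~\cite[Chapter~XV]{feller}: either the
probability of every state at time $t$ tends to zero, or the chain is ergodic,
that is, positive recurrent with its law converging to the unique stationary
distribution.

\begin{thm}
\label{thm:main}
Let $0<\rho,q<1$. The chain $(n_t,l_t)$ is ergodic, and for every integer
$a\ge0$ its stationary distribution satisfies
\begin{equation}
\label{eq:tail}
T_a:=\sum_{n+l\ge a}P_{n,l}\le\frac{\rho^a q^{\binom a2}}{(1-\rho)\,(q;q)_a}\,.
\end{equation}
In particular, \eqref{eq:goal} holds in the explicit form
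\[
P_{n,l}\le\frac{\rho^{n+l}q^{\binom{n+l}{2}}}{(1-\rho)\,(q;q)_\infty}
\qquad\text{for all } n,l\ge0\,.
\]
\end{thm}

\begin{proof}
Every state leads to $(0,0)$: let all late customers arrive, and let new ones
balk until the queue is empty. From $(0,0)$ the chain reaches $(0,n+l)$ by $n+l$
steps with no balk and no arrival, and then $(n,l)$ by one step with a balk and
$n$ arrivals. A balk leaves $(0,0)$ unchanged. So the chain is irreducible and
aperiodic.

By Lemma~\ref{lmm:moment}, $c_a\to0$. By Lemma~\ref{lmm:main}, some finite set
$\{n+l<a\}$ therefore has probability at least $1/2$ at all times, and the chain
is ergodic. For each $a\ge1$ the finite sum $\Prob(\alpha_t<a)$ converges to
$1-T_a$, so the two lemmas give~\eqref{eq:tail}. The case $a=0$ is trivial.
Finally, $P_{n,l}\le T_{n+l}$.
\end{proof}

This completes the proof of~\eqref{eq:goal}. We add two by-products.

\begin{rmk}
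The results of~\cite{lgns} on the marginal $P_l=\sum_nP_{n,l}$ also follow from
Lemma~\ref{lmm:moment}. As $l_t$ has the law of $X_1+\dots+X_t$, the marginal is
the law of $L=K-X_0$. This variable is distributed as $K$ with $\rho q$ in place
of $\rho$. Hence, for all $n,l\ge0$,
\[
P_{n,l}\le P_l\le\E\binom Ll=\frac{\rho^lq^{\binom{l+1}{2}}}{(q;q)_l}\,,
\]
which contains~\cite[Theorem~8]{lgns}. Independence and the binomial theorem
give, respectively,
\[
\E\,y^L=\prod_{j\ge1}\big[1+\rho q^j(y-1)\big]
\qquad\text{and}\qquad
\E\,y^L=\sum_{a\ge0}q^ac_a\,(y-1)^a\,,
\]
both absolutely convergent for every $y$. These are the expressions for the
generating function in Corollary~4 and Theorem~5 there.
\end{rmk}

\begin{rmk}
\label{rmk:general}
The proof of Lemma~\ref{lmm:main} does not use the Markov property. It applies
to any i.i.d.\ strictly positive delays of finite mean, with
$\Prob(X_j=1)=\rho\,\Prob(\xi_0>j)$. Put $\mu=\E\lceil\xi_0\rceil$, so that
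$\sum_j\E X_j=\rho\mu$. Expanding the $a$th power of this sum shows that
$\E\binom Ka\le(\rho\mu)^a/a!$. The initially empty system therefore satisfies
\[
\sup_{t\ge0}\,\Prob(n_t+l_t\ge a)\le\frac{(\rho\mu)^a}{(1-\rho)\,a!}\,.
\]
\end{rmk}

\section{Exact asymptotics along the diagonals}
\label{sec:exact}

We return to exponential delays. The main terms in the union bound are those
with $k_s=a$ and no later balk. For large $a$ these events are almost disjoint,
and this yields a matching lower bound.

\begin{thm}
\label{thm:exact}
For fixed $0<\rho,q<1$, as $a\to\infty$,
\[
\sum_{n+l=a}P_{n,l}\ \sim\ T_a\ \sim\
\frac{\rho^aq^{\binom a2}}{(1-\rho)\,(q;q)_\infty}\,.
\]
\end{thm}

\begin{proof}
Fix an integer $M\ge1$ and let $a,t>M$. For $t-M\le s<t$ put
$E_s=\{k_s=a,\ d_s=0\}$, with $d_s$ as in the proof of Lemma~\ref{lmm:main}.
Then $\Prob(E_s)=\rho^{t-1-s}\,\Prob(k_s=a)$. By~\eqref{eq:alpha} we have
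$\alpha_{s+1}\ge k_s$, and the total does not decrease in a step without a balk.
So each $E_s$ implies $\alpha_t\ge a$.

Suppose that $E_s$ and $E_{s'}$ both occur, with $s<s'$. Fewer than $M$ of the
$a$ customers counted by $k_{s'}$ have index above $s$, so $l_{s+1}\ge a-M$.
Given $k_s=a$, the variable $l_{s+1}$ is binomial with parameters $a$ and $q$.
Thus
\[
\Prob(E_s\cap E_{s'})\le\Prob(k_s=a)\binom aM q^{a-M}\,.
\]
We apply Bonferroni's inequality
$\Prob(\bigcup_sE_s)\ge\sum_s\Prob(E_s)-\sum_{s<s'}\Prob(E_s\cap E_{s'})$ and let
$t\to\infty$. Since $k_s$ converges in law to $K$,
\begin{equation}
\label{eq:lower}
T_a\ge\Prob(K=a)\left[\frac{1-\rho^M}{1-\rho}
-\binom M2\binom aM q^{a-M}\right].
\end{equation}

Next, $\binom Ka-(a+1)\binom K{a+1}=(a+1-K)\binom Ka$ equals $1$ when $K=a$ and
is non-positive otherwise. Taking expectations and using Lemma~\ref{lmm:moment},
\[
\Prob(K=a)\ge c_a-(a+1)c_{a+1}
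=c_a\left(1-\frac{(a+1)\rho q^a}{1-q^{a+1}}\right)=c_a\,(1-o(1))\,.
\]
Divide~\eqref{eq:lower} by $c_a$, let $a\to\infty$, and then let $M\to\infty$.
This gives $\liminf_a T_a/c_a\ge1/(1-\rho)$, so $T_a\sim c_a/(1-\rho)$
by~\eqref{eq:tail}. As $c_{a+1}/c_a\to0$, the diagonal mass $T_a-T_{a+1}$ has the
same asymptotics.
\end{proof}

\begin{rmk}
The numerical scheme of~\cite[Section~4]{lgns} discards the states with
$n+l>\alpha_{\max}$. Their mass is $T_a$ with $a=\alpha_{\max}+1$, and
Appendix~B there uses the estimate
\[
T_a\le2\,\frac{(-q;q)_\infty}{(q;q)_\infty}\,\rho^aq^{\binom a2}\,,
\qquad\text{where } (-q;q)_\infty=\prod_{i\ge1}(1+q^i)\,.
\]
Theorem~\ref{thm:main} confirms it for every $a$ when
$2(1-\rho)(-q;q)_\infty\ge1$. This covers the range $q\ge0.9$, $\rho\le0.99$ of
Table~1 in that paper, because $(-q;q)_\infty\ge2^{q/(1-q)}$. When
$2(1-\rho)(-q;q)_\infty<1$, Theorem~\ref{thm:exact} shows that the estimate fails
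for large $a$, and~\eqref{eq:tail} should be used instead.
\end{rmk}

\section{Conclusions}
\label{sec:conclusions}

For $0<\rho,q<1$, one union bound gives both the ergodicity of $EDA/D/1$ and the
super-exponential decay of its stationary distribution. The two factors in the
bound have a direct meaning. The moment $c_a$ is the expected number of groups
of $a$ customers who are all due and yet to arrive, and $1/(1-\rho)$ is the mean
wait for the balk that lowers the backlog by one. By Theorem~\ref{thm:exact},
their product gives the tail of $n+l$ to first order. The argument does not
describe how the mass is spread within a diagonal, and we make no claim about a
closed form for $P_{n,l}$.

\end{document}
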